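# A Short Proof of the Sample Complexity Lower Bound for Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Inverse reinforcement learning* (IRL) can be posed as the estimation of the *feasible reward set*, which consists of all bounded rewards that make an expert optimal. Metelli, Lazzati and Restelli (2023) showed that, with a generative model, this takes $\Omega\big(\frac{H^3SA}{\epsilon^2}(\log\frac1\delta+S)\big)$ samples. Here $S$ and $A$ count states and actions, $H$ is the horizon, $\epsilon$ the accuracy, and $\delta$ the failure probability. Their proof treats the two summands with separate constructions and separate testing inequalities. We obtain both from one family of instances, one $\pm1$-valued reward, and one change of measure, without a packing. The proof gives the stated constants on the stated ranges of $S$, $A$, $H$ and $\delta$, for time-inhomogeneous and time-homogeneous models. The printed theorem omits a necessary upper bound on $\epsilon$. Its original proof requires $\epsilon\le1/32$, and ours covers every $\epsilon<1/4$.

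## 1. Introduction

*Inverse reinforcement learning* asks which rewards explain the behavior of an expert (Ng & Russell, 2000). There are always many, so Metelli et al. (2021) and Lindner et al. (2022) proposed to estimate all of them. Metelli et al. (2023) measured the error of such an estimate in Hausdorff distance and determined its sample complexity up to logarithmic factors. Their main result is the lower bound, Theorem 5.1. (All numbering refers to their arXiv version.)

That bound is the sum of a confidence term, $\log(1/\delta)$, and a dimension term, $S$. The original proof has a separate part for each. The first applies the Bretagnolle–Huber inequality to one family of instances. The second applies Fano's inequality to another family, indexed by a packing of balanced sign vectors. Each part needs its own analysis of the feasible sets.

The two terms can instead be read off a single probability. Run the learner on an unperturbed instance, and draw a perturbation independently at random. For the output to be accurate for the perturbed instance, the learner must fail on the instance it actually faces, and it must also guess the perturbation. The probability of both is at most $\delta\cdot e^{-\Omega(S)}$, and taking the logarithm gives the sum.

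**Contributions**

- We show that the theorem needs an upper bound on $\epsilon$, and identify the one implicit in its original proof (Section 3).
- We prove the theorem by the argument above, with its stated constants, for all $\epsilon<1/4$ and for learners that may output any set of rewards (Section 4).

Appendix A contains the full proof. It uses only the three elementary lemmas proved in Appendix B.

## 2. Preliminaries

This section recalls the setting of Metelli et al. (2023).

**Mathematical Background** We write $[n]=\{1,\dots,n\}$. Logarithms are natural, and $D_{\mathrm{KL}}$ is the Kullback–Leibler divergence. For rewards $r,r'$, let $d^{\mathrm G}(r,r')=\max_{s,a,h}|r_h(s,a)-r'_h(s,a)|$. The *Hausdorff distance* between non-empty sets of rewards is
$$
\mathcal H(\mathcal R,\mathcal R')=\max\Big\{\sup_{r\in\mathcal R}\inf_{r'\in\mathcal R'}d^{\mathrm G}(r,r'),\ \sup_{r'\in\mathcal R'}\inf_{r\in\mathcal R}d^{\mathrm G}(r,r')\Big\}.
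$$
It satisfies the triangle inequality.

**Markov Decision Processes without Reward** Such a process $\mathcal M$ has $S$ states, $A$ actions, a horizon $H$, and next-state distributions $p_h(\cdot|s,a)$ for $h\in[H]$. It is *time-homogeneous* if $p_h$ does not depend on $h$. For a policy $\pi$ and a reward $r$, set $V^\pi_{H+1}=0$ and
$$
Q^\pi_h(s,a;r)=r_h(s,a)+\sum_{s'}p_h(s'|s,a)V^\pi_{h+1}(s';r),\qquad V^\pi_h(s;r)=\sum_a\pi_h(a|s)Q^\pi_h(s,a;r).
$$
The *advantage* at $(s,a,h)$ is $Q^\pi_h(s,a;r)-V^\pi_h(s;r)$.

**Inverse Reinforcement Learning** An IRL problem is a pair $(\mathcal M,\pi^E)$, where $\pi^E$ is the expert's policy. Its *feasible reward set* $\mathcal R$ consists of the rewards with entries in $[-1,1]$ under which every advantage of $\pi^E$ is non-positive.

## 3. PAC Framework

We first describe the learners, and then the accuracies at which a lower bound is possible.

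### 3.1. Learning Algorithms

An algorithm $\mathfrak A$ queries triples $(s,a,h)$, adaptively and possibly at random. Each query returns a fresh next state from $p_h(\cdot|s,a)$ and an action from $\pi^E_h(\cdot|s)$. At a stopping time $\tau$, the algorithm outputs a non-empty set of rewards $\widehat{\mathcal R}$. As in the original theorem, it may know $\pi^E$.

**Definition 3.1.** An algorithm is *$(\epsilon,\delta)$-PAC for $d^{\mathrm G}$-IRL* if, on every IRL problem of the given size, $\mathcal H(\mathcal R,\widehat{\mathcal R})\le\epsilon$ with probability at least $1-\delta$. In the time-homogeneous case, this is required on time-homogeneous problems only.

Metelli et al. (2023) take $\widehat{\mathcal R}$ to be the feasible set of the empirical problem. These *plug-in* algorithms are a special case of ours.

### 3.2. Range of the Accuracy

The original definition allows $\epsilon\in(0,2)$, and Theorem 5.1 is printed with no further condition on $\epsilon$. In that generality it is false.

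**Fact 3.2.** *If $\epsilon\ge1$, the plug-in algorithm that takes no samples is $(\epsilon,\delta)$-PAC. If $\epsilon\ge1/2$, so is the algorithm that takes no samples and outputs $[-\frac12,\frac12]^{SAH}$.*

*Proof.* Every feasible set contains $0$ and lies in $[-1,1]^{SAH}$, so any two are within distance $1$. For the second claim, each feasible $r$ is within $1/2$ of $r/2$, and each point of the output is within $1/2$ of $0$. ∎

The original proof does restrict $\epsilon$, implicitly. Step 2 of the proof of its Theorem B.3 uses a reward with an entry $1-\epsilon'(H-h_*)$ and imposes $\epsilon'(H-h_*)\ge64\epsilon$. This entry lies in $[-1,1]$ only if $\epsilon\le1/32$. We assume the weaker condition $\epsilon<1/4$.

## 4. Lower Bounds

We state the theorem in Section 4.1 and outline its proof in Section 4.2.

### 4.1. Main Result

**Theorem 4.1** (Lower Bound for $d^{\mathrm G}$-IRL). *Let $0<\epsilon<1/4$, $0<\delta\le1/32$, $S\ge9$, $A\ge2$ and $H\ge12$. For every $(\epsilon,\delta)$-PAC algorithm, there is an IRL problem with a known deterministic expert on which:*

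- *in the time-inhomogeneous case,*
$$
\mathbb E[\tau]\ge\frac1{1024}\,\frac{H^3SA}{\epsilon^2}\Big(\frac12\log\frac1\delta+\frac15S\Big);
$$
- *in the time-homogeneous case,*
$$
\mathbb E[\tau]\ge\frac1{512}\,\frac{H^2SA}{\epsilon^2}\Big(\frac12\log\frac1\delta+\frac15S\Big).
$$

The constants and the conditions on $\delta,S,A,H$ are exactly those of Theorem 5.1 of Metelli et al. (2023). Their argument for the dimension term assumes $S\ge16$ and $H\ge131$, so the present proof also supplies the smaller values.

### 4.2. Sketch of the Proof

**Instances** About half of the states are absorbing, and they are grouped in $k=\lfloor S/4\rfloor$ pairs. From any other state, the expert's action leads to a uniformly random absorbing state. A non-expert action tilts the two probabilities within each pair, in directions given by a vector $v\in\{-1,1\}^k$. The value $v=0$ means no tilt.

**Separation** Two tilts with non-positive inner product give feasible sets more than $2\epsilon$ apart. We use this twice. First, an output that is accurate for $v=0$ is accurate for no sign vector. Second, the sign vectors for which a given output is accurate have pairwise positive inner products, so they fill at most a fraction $e^{-k/8}$ of the cube.

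**Change of Measure** Draw $v$ uniformly. The output is accurate for $v$ with probability at least $1-\delta$ if the data come from $v$, and at most $\delta e^{-k/8}$ if they come from $0$. The divergence between the two experiments is therefore $\Omega(\log(1/\delta)+k)$. One sample of the tilted transition at stage $h$ contributes $O(\epsilon^2/(H-h)^2)$ to it. Summing over states, actions and stages gives the theorem.

**Remark 4.2** (Larger accuracies). The proof also covers every $\epsilon<1/3$, with both bounds multiplied by $4/9$. It suffices to take $m=6\epsilon$ instead of $m=4\epsilon$ in Appendix A.

## 5. Related Works

We review the closest lower bounds and the origins of the tools we use.

**Lower Bounds in IRL** The theorem is due to Metelli et al. (2023). From their proof we keep the use of absorbing states to amplify a tilt, the separation of feasible sets by an explicit reward, and the averaging over all tilts. They also use the untilted instance as the reference measure in Fano's inequality. That step does not exploit the learner's correctness on the reference instance, which is what makes a second construction unnecessary here. Poiani et al. (2024) carry the two-part argument over to discounted problems. We know of no other proof of the theorem. Komanduru & Honorio (2021) and Zhao et al. (2024) give lower bounds for different IRL objectives.

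**Hard Instances** Nearly uniform transitions into absorbing states were used by Jin et al. (2020) for reward-free exploration, and more recently by Ridel & Cohen (2026). Tilting a uniform distribution in pairs is the construction of Paninski (2008).

**Information-Theoretic Tools** Taking one of the hypotheses as the reference measure is the idea behind the inequality of Gushchin (2003) and Birgé (2005). Simchowitz et al. (2018) use it to obtain a sum of dimension and confidence terms in linear system identification. Versions of Fano's inequality that need neither a packing nor disjoint events appear in Duchi & Wainwright (2013) and Gerchinovitz et al. (2020). Our technical lemmas are all classical. In particular, Lemma B.1 is a weak form of the diameter theorem of Kleitman (1966), and we prove it by the method of bounded differences (McDiarmid, 1989). Our contribution is the separation property (2) below, and the observation that with these tools it yields the whole theorem.

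## 6. Conclusions and Open Questions

Both terms of the lower bound for estimating the feasible reward set follow from one separation property and one change of measure.

**Coarse Accuracy** The bounds hold with the stated constants for $\epsilon<1/4$. They fail for $\epsilon\ge1/2$ with arbitrary outputs, and for $\epsilon\ge1$ with plug-in outputs. Between these thresholds, neither our proof nor the original one establishes the stated inequalities, and we have only Remark 4.2. What is the sample complexity as $\epsilon$ approaches the point where the problem becomes trivial?

## A. Proof of Theorem 4.1

**Step 1: Instances.** Let $k=\lfloor S/4\rfloor$, $\mathcal V=\{-1,1\}^k$ and $m=4\epsilon$. Choose $2k$ states $z_{j,\sigma}$, with $j\in[k]$ and $\sigma=\pm1$, and make them absorbing under every action. We call them *sinks*. The remaining states, at least $S/2$ of them, are *decision states*. The expert always plays a fixed action $a_0$, which leads from a decision state to a uniformly random sink.

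Set $\overline H=H-3$ in the time-inhomogeneous case and $\overline H=1$ in the time-homogeneous case. Let $\mathcal I$ be the set of triples $(s,a,h)$ with $s$ a decision state, $a\ne a_0$ and $h\le\overline H$. An instance assigns a *tilt* $v^i\in\mathcal V\cup\{0\}$ to each $i=(s,a,h)\in\mathcal I$, and sets
$$
p_h(z_{j,\sigma}|s,a)=\frac1{2k}\Big(1+\frac{m}{H-h}\,\sigma v^i_j\Big).\tag{1}
$$
At stages $h>\overline H$, every action behaves like $a_0$ in the time-inhomogeneous case, and $p_h=p_1$ in the time-homogeneous case.

Let $N_i$ count the queries of $i=(s,a,h)$. In the time-homogeneous case, it counts the queries of $(s,a)$ at all stages. In both cases $\sum_iN_i\le\tau$. We may assume that $\mathbb E[\tau]<\infty$ on all these instances, since otherwise we are done.

In Steps 2–4, fix $i=(s,a,h)\in\mathcal I$ and the tilts of all other triples. Write $\mathcal R_v$, $\mathbb P_v$ and $\mathbb E_v$ for the feasible set, the law of the algorithm's run, and the expectation when $v^i=v$.

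**Step 2: Separation of the Feasible Sets.** We claim that, for $v\in\mathcal V\cup\{0\}$ and $w\in\mathcal V$,
$$
\langle v,w\rangle\le0\quad\Longrightarrow\quad\mathcal H(\mathcal R_v,\mathcal R_w)>2\epsilon.\tag{2}
$$
By (1), the advantage at $i$ under the tilt $v$ and a reward $r$ is
$$
r_h(s,a)-r_h(s,a_0)+\frac mk\langle v,f(r)\rangle,\qquad\text{where}\quad f_j(r)=\sum_{l=h+1}^H\frac{r_l(z_{j,1},a_0)-r_l(z_{j,-1},a_0)}{2(H-h)}.\tag{3}
$$
Let $r$ pay $\sigma w_j$ in the sink $z_{j,\sigma}$, for every action and stage, so that $f(r)=w$. In decision states, let it pay $1$ for $a_0$ and $-1$ for all other actions, with the single exception $r_h(s,a)=1$. Then $r\in\mathcal R_v$:

- At $i$, the advantage is $\frac mk\langle v,w\rangle\le0$.
- In sinks, and for the action $a_0$, the advantage is $0$.
- At any other triple $(s',a',l)$, we have $|V_{l+1}|\le H-l$, so the advantage is at most $-2+(H-l)\|p_l(\cdot|s',a')-p_l(\cdot|s',a_0)\|_1\le-2+m\le0$.

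Now take any $r'\in\mathcal R_w$ and put $\rho=d^{\mathrm G}(r,r')$. Then $r'_h(s,a)\ge1-\rho$ and $w_jf_j(r')\ge1-\rho$ for every $j$. Also $r'_h(s,a_0)\le1$, because feasible rewards are bounded by $1$. The advantage (3) for $w$ and $r'$ is non-positive, so
$$
0\ge-\rho+m(1-\rho),\qquad\text{that is,}\qquad\rho\ge\frac m{1+m}.
$$
Since $\epsilon<1/4$, we have $\frac m{1+m}=\frac{4\epsilon}{1+4\epsilon}>2\epsilon$. This proves (2).

**Step 3: Bounding the Probabilities.** Let
$$
W=\{w\in\mathcal V:\mathcal H(\mathcal R_w,\widehat{\mathcal R})\le\epsilon\}
$$
be the random set of sign vectors for which the output is accurate. Together with the triangle inequality, (2) has two consequences:

- Any two elements of $W$ have positive inner product. Hence $|W|\le2^ke^{-k/8}$ always, by Lemma B.1.
- If $\mathcal H(\mathcal R_0,\widehat{\mathcal R})\le\epsilon$, then $W$ is empty. Hence $\mathbb P_0(W\ne\emptyset)\le\delta$.

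Draw $v$ uniformly from $\mathcal V$. Let $\mathbb P$ be the joint law of $v$ and a run from $\mathbb P_v$. Let $\mathbb Q$ be the joint law of $v$ and an independent run from $\mathbb P_0$. Then
$$
\mathbb P(v\in W)\ge1-\delta,\qquad\mathbb Q(v\in W)=2^{-k}\,\mathbb E_0|W|\le\delta e^{-k/8}.
$$
Write $B=\frac12\log\frac1\delta+\frac15S$. Lemma B.2 gives
$$
D_{\mathrm{KL}}(\mathbb P,\mathbb Q)\ge\frac{31}{32}\Big(\log\frac1\delta+\frac k8\Big)-\log2\ge\frac12\log\frac1\delta+\frac S{40}\ge\frac B8.\tag{4}
$$
The middle inequality uses $\frac k8\ge\frac{S-3}{32}$, $\frac{31}{1024}\ge\frac1{40}$ and $\frac{15}{32}\log\frac1\delta\ge\frac{15}{32}\log32>\log2+\frac3{32}$.

**Step 4: KL-divergence.** Put $\alpha=m/(H-h)<1$. For every $v\in\mathcal V$, the divergence of the distribution (1) from the uniform one is
$$
\kappa=\frac{1+\alpha}2\log(1+\alpha)+\frac{1-\alpha}2\log(1-\alpha)=\sum_{n\ge1}\frac{\alpha^{2n}}{2n(2n-1)}\le\frac{\alpha^2}{2(1-\alpha^2)}\le\frac{8\epsilon^2}{(H-h)^2-4},
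$$
where the last step uses $m=4\epsilon\le2$. Since $v$ has the same law under $\mathbb P$ and $\mathbb Q$, Lemma B.3 gives
$$
D_{\mathrm{KL}}(\mathbb P,\mathbb Q)=2^{-k}\sum_{v\in\mathcal V}D_{\mathrm{KL}}(\mathbb P_v,\mathbb P_0)=\kappa\,2^{-k}\sum_{v\in\mathcal V}\mathbb E_v[N_i].
$$
Comparing with (4), we obtain
$$
2^{-k}\sum_{v\in\mathcal V}\mathbb E_v[N_i]\ge\frac{B}{64\epsilon^2}\big((H-h)^2-4\big).\tag{5}
$$

**Step 5: Summation.** Draw all tilts independently and uniformly from $\mathcal V$. Inequality (5) holds for every $i$, whatever the other tilts are. Each stage $h\le\overline H$ has at least $\frac S2(A-1)\ge\frac{SA}4$ triples in $\mathcal I$. So on average over the instances, and hence on at least one of them,
$$
\mathbb E[\tau]\ge\sum_{i\in\mathcal I}\mathbb E[N_i]\ge\frac{SAB}{256\epsilon^2}\sum_{h=1}^{\overline H}\big((H-h)^2-4\big).
$$
Recall that $H\ge12$. For $\overline H=H-3$, the last sum is at least $\frac{H^3}3-\frac{H^2}2-4H\ge\frac{H^3}4$. For $\overline H=1$, it equals $(H-1)^2-4\ge\frac{H^2}2$. These are the two claimed bounds. ∎

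## B. Technical Lemmas

**Lemma B.1.** *If $W\subseteq\{-1,1\}^k$ and $\langle v,w\rangle>0$ for all $v,w\in W$, then $|W|\le2^ke^{-k/8}$.*

*Proof.* Assume $W\neq\emptyset$. Let $\beta=2^{-k}|W|$, and let $g(x)$ be the Hamming distance from $x$ to $W$. Then $g=0$ on $W$, and $g\ge k/2$ on $-W$. Flipping one coordinate changes $g$ by at most $1$, and averaging over a coordinate preserves this property. For $|b-c|\le1$,
$$
\tfrac12(e^b+e^c)\le e^{(b+c)/2}\cosh\tfrac12\le e^{(b+c)/2+1/8}.
$$
Averaging out the $k$ coordinates one at a time therefore gives $\mathbb E[e^{\pm g}]\le e^{\pm\mathbb E[g]+k/8}$ under the uniform distribution. Hence $\beta\cdot\beta e^{k/2}\le\mathbb E[e^{-g}]\,\mathbb E[e^{g}]\le e^{k/4}$. ∎

**Lemma B.2** (see Gerchinovitz et al., 2020). *For probability measures $\mathbb P,\mathbb Q$ and an event $E$,*
$$
D_{\mathrm{KL}}(\mathbb P,\mathbb Q)\ge\mathbb P(E)\log\frac1{\mathbb Q(E)}-\log2.
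$$

*Proof.* Let $x=\mathbb P(E)$ and $y=\mathbb Q(E)$. Jensen's inequality on $E$ and on its complement gives $D_{\mathrm{KL}}(\mathbb P,\mathbb Q)\ge x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. Now use $x\log x+(1-x)\log(1-x)\ge-\log2$ and $\log\frac1{1-y}\ge0$. ∎

**Lemma B.3** (see Kaufmann et al., 2016). *Suppose that two IRL problems differ only in one next-state distribution, possibly shared by all stages. Let it be $q$ in the first problem and $q'$ in the second, with equal supports. Let $\mathbb P,\mathbb P'$ be the laws of an algorithm's run on the two problems, and let $N$ count the samples drawn from that distribution. If $\tau$ has finite mean under both laws, then*
$$
D_{\mathrm{KL}}(\mathbb P,\mathbb P')=\mathbb E_{\mathbb P}[N]\,D_{\mathrm{KL}}(q,q').
$$

*Proof.* The algorithm's choices and all other observations cancel in the likelihood ratio. Its logarithm is thus $\sum_{n\ge1}\mathbf 1\{N\ge n\}\log\frac{q(X_n)}{q'(X_n)}$, where $X_n$ is the $n$-th sample from that distribution. The event $\{N\ge n\}$ is decided before $X_n$ is drawn, so the $n$-th term has mean $\mathbb P(N\ge n)D_{\mathrm{KL}}(q,q')$. We may sum these means because the log-ratios are bounded and $\mathbb E_{\mathbb P}[N]<\infty$. ∎
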